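\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
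\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On Escaping the Lazy Regime with Label Noise SGD: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise can push a wide network out of the lazy regime. For two-layer linear networks of width $m$, the main theorem of Zhang et al.\ (2026) states that, with probability $1-O(1/m)$, every neuron moves by more than $1/\sqrt m$ within $T_1=384\sqrt{\log m}/(\sigma^2\eta^2\sqrt m)$ steps of label noise SGD. We give a short proof that bounds the second layer as a whole, in place of a martingale analysis of each neuron. It rests on one matrix inequality and on counting favorable steps. The printed statement is false without two corrections: $T_1$ must be bounded below, and neurons of initial norm $O(1/\sqrt{\log m})$ must be excluded. We show that this threshold is sharp up to a constant. With these corrections we obtain the original time, radius and probability, with no stability restriction on the learning rate. Once the input dimension reaches $5\log m/\log\log m$, no neuron is excluded.
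\end{abstract}

\section{Introduction}

The noise in a training algorithm influences which solution it finds. A well-studied example is stochastic gradient descent (SGD) with freshly perturbed labels, which keeps moving after the data have been fitted \citep{blanc,haochen,damian}. \citet{zhang} studied this algorithm on a wide two-layer linear network. Their main result, Theorem~4.2 of \citep{zhang}, gives an explicit time by which the neurons leave the lazy regime.

Their mechanism is simple: each oscillation of an output weight $a_i$ removes some norm from the neuron $\bw_i$, provided that $a_i$ stays small. The work lies in this proviso. They construct a supermartingale for each $a_i$, inside a joint induction with a bound on the loss, and reach $|a_i|\le m^{-1/4}$. They then integrate over the sphere to estimate how often a step increases $\|\bw_i\|$. This leads us to ask:
\begin{center}
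\emph{Can the second layer be controlled without following its coordinates one at a time?}
\end{center}

\noindent\textbf{Our Contributions.} We show that it can, and that doing so removes most of the proof.

\textbullet~\emph{A short proof.} The vector $\ba$ never leaves a random subspace of dimension $d+1$, so its coordinates are controlled by its norm. A deterministic inequality shows that this norm can be large only when the predictor is large, and then a stable SGD step tends to reduce it. This gives $|a_i|=O(\sqrt{\log m/m})$, which makes all increases of $\|\bw_i\|$ negligible. The argument (Appendix~\ref{app:stable}) covers $\eta m$ up to a constant. The original proof is also confined to $\eta m=O(1)$, since its Lemma~B.2 replaces $O(\eta)$ by $O(1/m)$.

\textbullet~\emph{The full range.} The original statement puts no upper bound on $\eta m$. We therefore also treat the learning rates at which SGD may be unstable (Appendix~\ref{app:unstable}).

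\textbullet~\emph{Necessary corrections.} The printed statement cannot be proved verbatim. Its hypotheses allow $T_1<1$. Moreover, in every fixed dimension some neurons start so close to the origin that they do not escape in time (Proposition~\ref{prop:sharp}).

\emph{In summary}, we prove the escape theorem with its original constants for all neurons above a vanishing norm threshold, and we show that such a threshold is unavoidable.

\section{Related Work}

\textbf{Lazy and Rich Regimes.} A wide network with large initialization can stay close to its linearization throughout training \citep{jacot,chizat}. A large learning rate ends this behavior through a spike in the loss \citep{lewkowycz}. \citet{gess} analyzed such spikes for SGD with scalar inputs and no label noise.

\noindent\textbf{Label Noise SGD Theories.} \citet{blanc,damian,li} related label noise to a slow decrease of sharpness. \citet{stephanovitch} used this description to prove recovery in matrix sensing. Their limit $\eta\to0$ is taken for a fixed network, whereas here the width grows as $\eta$ decreases. \citet{varre} found a decaying determinant in a continuous-time model of two-layer linear networks. The closest work is \citep{zhang}, and we know of no other proof of its theorem. We keep two of its ideas: the identity \eqref{eq:neuron} for a single neuron, and counting the steps at which the noise has a favorable sign.

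\noindent\textbf{Layer Imbalance.} Gradient flow conserves $\bW\bW^\top-\ba\ba^\top$ \citep{arora,du}, and a discrete step changes it at second order \citep{das}. For scalar factors the change is multiplicative \citep{ginsburg}. Bounding a layer through the imbalance and the product is a known device \citep{nguegnang}. The invariance of the column space of $[\bW,\ba]$ appears in \citet{yi}. The fact that a random subspace is spread over all coordinates is familiar from matrix completion \citep{candes}. Lemma~\ref{lem:energy} is the classical one-step estimate for least mean squares \citep{cesa}.

\emph{In comparison}, we use a one-sided form of the imbalance law, in which no discretization error accumulates, and we combine it with the invariant subspace to control all neurons at once. Every fact about the dynamics is proved below. We quote only textbook inequalities.

\section{Preliminaries}

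\textbf{Basic Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\succeq$ for the semidefinite order. Implied constants may depend on the fixed parameters $\sigma,c_0,\kappa$ below. We always take $m$ large in terms of these parameters, since smaller $m$ are absorbed in the failure probability $O(1/m)$.

\noindent\textbf{Label Noise SGD.} Step $t$ draws an input $\bx_t\in\R^d$ from a fixed distribution and a uniform $\epsilon_t\in\{-\sigma,\sigma\}$, independently of each other and of the past. It then takes a gradient step of size $\eta$ on the halved squared loss with label $\tilde y_t=\ip{\btheta^\star}{\bx_t}+\epsilon_t$. The input distribution may be uniform on a training set.

\section{Theoretical Analysis: Escaping the Lazy Regime}

\textbf{Roadmap.} Section~\ref{sec:setup} gives the model and conditions. Section~\ref{sec:main} states the theorem and outlines its proof. Section~\ref{sec:sharp} shows why the corrections are needed. Complete proofs are in the appendices.

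\subsection{Setup and Overview: A Two-Layer Linear Network}\label{sec:setup}

\textbf{Problem Setup.} At time $t$ the network has weights $\bW_t\in\R^{m\times d}$ and $\ba_t\in\R^m$, with rows $\bw_i(t)$ and entries $a_i(t)$. Its predictor is $\btheta_t=\bW_t^\top\ba_t$.

\textbullet~\emph{Update.} With $f_t=\ip{\btheta_t}{\bx_t}$, $r_t=f_t-\tilde y_t$ and $\bg_t=\eta r_t\bx_t$, one step is
\begin{equation}\label{eq:update}
\bW_{t+1}=\bW_t-\ba_t\bg_t^\top,\qquad \ba_{t+1}=\ba_t-\bW_t\bg_t .
\end{equation}

\textbullet~\emph{Initialization.} All entries are independent, with law $\mathcal N(0,1/d)$ in $\bW_0$ and $\mathcal N(0,1/m)$ in $\ba_0$.

\textbullet~\emph{Scales.} Throughout,
\[
\delta=\frac1{\sqrt m},\qquad T_1=\frac{384\sqrt{\log m}}{\sigma^2\eta^2\sqrt m},\qquad T=\lfloor T_1\rfloor .
\]

\begin{condition}\label{cond}
For constants $c_0>0$ and $\kappa\in(0,1]$:
\begin{enumerate}[label={\rm\bf (C\arabic*)},topsep=0.2em,itemsep=0em]
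\item {\rm\bf Width.} $m\ge c_0/\sqrt\eta$.
\item {\rm\bf Target.} $\|\btheta^\star\|\le m^{-1/4}$.
\item {\rm\bf Input magnitude.} $\|\bx_t\|\le R$, where $1\le R\le\log m$, and $d\le\log m$.
\item {\rm\bf Input spread.} $\Pr[\,|\ip{\bv}{\bx_t}-b|\le\kappa s\,]\le s$ for all unit $\bv$, all $b\in\R$ and all $s\ge m^{-1/10}$.
\item {\rm\bf Horizon.} $T_1\ge T_*$, where $T_*$ is an absolute constant fixed in Appendix~\ref{app:unstable}.
\end{enumerate}
\end{condition}

\noindent\textbf{Remarks on Condition~\ref{cond}.} C1--C3 correspond to A1, A4 and A5 of \citep{zhang}. There $d$ and $R=C_{data}$ are constants, while we allow them to grow. Their A2 and A6 are not needed. C4 is all that we use of the Gaussian data model. By Lemma~\ref{lem:data}, it covers fresh Gaussian samples, which is how the original proof treats the inputs. It also covers a fixed Gaussian training set under their sample size condition A3, $n\ge\eta^{-2}$. C5 is discussed in Section~\ref{sec:sharp}.

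\subsection{Main Result: From the Lazy to the Rich Regime}\label{sec:main}

\begin{definition}[Escape]
Neuron $i$ \emph{escapes by time $T_1$} if $\|\bw_i(t)-\bw_i(0)\|>1/\sqrt m$ for some $t\le T_1$.
\end{definition}

This is the event considered in the proof in \citep{zhang}. The network leaves the lazy regime of their Definition~4.1 as soon as one neuron escapes.

\begin{theorem}[Escaping the lazy regime]\label{thm:main}
Under Condition~\ref{cond}, with probability $1-O(1/m)$, every neuron with
\[
\|\bw_i(0)\|\ge\rho_0:=\frac1{\kappa^2\sqrt{\log m}}
\]
escapes by time $T_1$. In the \emph{stable range} $3\eta mR^2\le1$, these neurons even satisfy $\|\bw_i(T)\|<\|\bw_i(0)\|-1/\sqrt m$.
\end{theorem}

\begin{corollary}[All neurons]\label{cor:all}
Under Condition~\ref{cond}, with probability $1-O(1/m)$, all but $o(m)$ neurons escape by time $T_1$. If $d\ge5\log m/\log\log m$, all $m$ neurons do.
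\end{corollary}

\noindent\textbf{Proof Sketch of Theorem~\ref{thm:main}.} In the stable range, the theorem reduces to the following lemma.

\begin{lemma}[The second layer stays bounded]\label{lem:bounded}
Assume Condition~\ref{cond} and $3\eta mR^2\le1$, and let $A=3+8\sigma/\kappa$. With probability $1-O(1/m)$, we have $\|\ba_t\|^2\le A$ for all $t\le T$, and $\sum_{t<T}\|\bg_t\|^2\le1$.
\end{lemma}

The lemma comes from two deterministic inequalities,
\[
\|\ba_t\|^2\le2+\|\btheta_t\|,\qquad \|\ba_{t+1}\|^2-\|\ba_t\|^2\le\eta\bigl(4\sigma^2-\ip{\btheta_t}{\bx_t}^2\bigr).
\]
By the first, a large $\ba_t$ forces a large predictor. By the second, a large predictor pulls $\|\ba_t\|$ back. Since $\ba_t$ stays in the column space of $[\bW_0,\ba_0]$, the lemma gives $a_i(t)^2=O(\log m/m)$ for all $i$. Up to an error of that size, $\|\bw_i\|^2$ decreases by $\sum_t\ip{\bw_i(t)}{\bg_t}^2$, and a constant fraction of these terms are at least of order $\eta^2\sigma^2\|\bw_i\|^2$.

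Outside the stable range we add one observation: a neuron that receives two large updates in quick succession must escape.

\subsection{Sharpness: Small Neurons Stay Lazy}\label{sec:sharp}

The hypotheses of \citep{zhang} allow $m=\lceil\eta^{-5}\rceil$. Then $T_1\to0$, and no step is taken by time $T_1$. A lower bound on $T_1$, as in C5, is therefore needed. The norm threshold is needed too.

\begin{proposition}[Some neurons do not escape]\label{prop:sharp}
Fix $d$ and $R$. Assume Condition~\ref{cond}, $\btheta^\star=\boldsymbol0$ and $3\eta mR^2\le1$. There is a constant $c>0$ such that, for all large $m$, with probability at least $1/2$ some neuron with $\|\bw_i(0)\|\ge c/\sqrt{\log m}$ does not escape by time $T_1$.
\end{proposition}

\noindent\textbf{Insights from Proposition~\ref{prop:sharp}.} Label noise shrinks a neuron in proportion to its size, while the lazy radius is the same for all neurons. In fixed dimension, some of the $m$ neurons start too small. The proposition applies to $m=\lceil\eta^{-1/2}\rceil$ with $\eta\to0$, any fixed $d$, and Gaussian data conditioned on A5. Thus the printed claim about \emph{all} neurons fails at its intended scaling, and $\rho_0$ has the right order.

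\section{Conclusion and Outlook}

Escape from the lazy regime follows from a bound on the single quantity $\|\ba_t\|$, together with a separate argument for unstable learning rates. We have not optimized constants, and those in the unstable range are very large. The invariant subspace is specific to linear networks. Finding a substitute for it is the main obstacle to treating nonlinear activations in the same way.

\appendix

\section{Preliminaries}

For large $m$, C1--C3 give $T\le m^4$, $\|\btheta^\star\|\le\sigma$ and $|\tilde y_t|\le2\sigma$. We use two standard facts.
\begin{enumerate}[label=(F\arabic*),topsep=0.2em,itemsep=0em]
\item \emph{Azuma--Hoeffding} \citep[Chapter~9]{dgl}. If each of $L$ successive events has probability at least $p$ given the past, then at least $(p-z)L$ of them occur, except with probability $e^{-2z^2L}$.
\item \emph{Gaussian matrices} \citep[Corollary~5.35]{vershynin}. For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix are within $\sqrt l+z$ of $\sqrt k$, except with probability $2e^{-z^2/2}$.
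\end{enumerate}

\begin{lemma}[Initialization]\label{lem:init}
Let $\bG=[\sqrt d\,\bW_0,\sqrt m\,\ba_0]$ and $\mu=20\log m/m$. With probability $1-O(1/m)$, the singular values of $\bG$ lie in $[0.9\sqrt m,1.1\sqrt m]$, we have $\|\ba_0\|^2\le2$ and $\|\bW_0\|^2\le2m$, and for all $i$ and $t$,
\begin{equation}\label{eq:spread}
a_i(t)^2\le\mu\|\ba_t\|^2,\qquad \ip{\bw_i(t)}{\bg_t}^2\le\mu\|\bW_t\bg_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Applied to $\bG$, F2 gives the singular values and hence the two norm bounds. Applied to each row with $z=2\sqrt{\log m}$, it shows that all rows have norm at most $4\sqrt{\log m}$. So any $\bv=\bG\bz$ has $v_i^2\le16\log m\,\|\bz\|^2\le\mu\|\bv\|^2$. By \eqref{eq:update}, $\ba_t$ and the columns of $\bW_t$ stay in the column space of $\bG$.
\end{proof}

When analyzing the dynamics, we condition on an initialization with these properties. The next lemma serves only to match Condition~\ref{cond} with the data model of \citep{zhang}.

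\begin{lemma}[Gaussian data]\label{lem:data}
Let $P$ be $\mathcal N(\boldsymbol0,\bI)$ conditioned on the ball $\|\bx\|\le R$, and let $\kappa$ be at most the Gaussian measure of that ball. Then $P$ satisfies C4. If $d\le\log m$, so does the empirical distribution of $n\ge m^{1/4}$ samples from $P$, with probability $1-O(1/m)$.
\end{lemma}

\begin{proof}
A slab of half-width $\kappa s$ has $P$-measure at most $2s/\sqrt{2\pi}\le0.8s$. By the Vapnik--Chervonenkis inequality \citep[Chapters~12--13]{dgl}, the empirical measure of every slab is within $z$ of its $P$-measure, except with probability $8(n+1)^{2d+2}e^{-nz^2/32}$. Take $z=0.2m^{-1/10}$, and use $nz^2\ge0.04n^{1/5}$ and $d\le4\log n$.
\end{proof}

If $n\ge\eta^{-2}$ and $T_1\ge1$, then $n\ge m^{1/4}$ for large $m$. Untruncated fresh Gaussian inputs are covered by $R=\log m$ and $\kappa=1/2$, because all $T$ of them lie in that ball with probability $1-O(1/m)$.

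\section{The Stable Range: Progressive Diminishing and Escape}\label{app:stable}

\subsection{Step 1: Two deterministic inequalities}

Let $\bB_t=\bW_t\bW_t^\top-\ba_t\ba_t^\top$. When we expand \eqref{eq:update}, the cross terms cancel. Since $\bg_t\bg_t^\top\preceq\|\bg_t\|^2\bI$,
\begin{equation}\label{eq:balance}
\bB_{t+1}=\bB_t-\bW_t\bg_t\bg_t^\top\bW_t^\top+\|\bg_t\|^2\ba_t\ba_t^\top\ \succeq\ (1-\|\bg_t\|^2)\bB_t .
\end{equation}

\begin{lemma}\label{lem:imbalance}
If $\|\bg_s\|\le1$ for all $s<t$, then $\|\ba_t\|^2\le2+\|\btheta_t\|$.
\end{lemma}

\begin{proof}
We have $\bB_0\succeq-2\bI$, and \eqref{eq:balance} preserves this. Hence $\|\btheta_t\|^2-\|\ba_t\|^4=\ba_t^\top\bB_t\ba_t\ge-2\|\ba_t\|^2$. That is, $\|\ba_t\|^2(\|\ba_t\|^2-2)\le\|\btheta_t\|^2$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:energy}
If $\eta R^2\|\bW_t\|^2\le1$, then $\|\ba_{t+1}\|^2-\|\ba_t\|^2\le\eta(4\sigma^2-f_t^2)$. The same holds with $\ba$ and $\bW$ exchanged.
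\end{lemma}

\begin{proof}
In either case \eqref{eq:update} bounds the increment by $-2\eta r_tf_t+\eta r_t^2=\eta(\tilde y_t^2-f_t^2)$.
\end{proof}

\subsection{Step 2: Bounding the second layer}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Let $L=\lceil\log^2m\rceil$. By C4, each step has $|f_s|\ge\kappa\|\btheta_s\|/2$ with conditional probability at least $1/2$. By F1, except with probability $Te^{-L/8}=O(1/m)$, any $L$ consecutive steps before $T$ include at least $L/4$ such steps. On this event we show by induction that $\|\ba_t\|^2\le A$ and $\|\bW_t\|^2\le3m$ for $t\le T$.

Both bounds hold at time $0$. Suppose they hold before time $t$, so that Lemma~\ref{lem:energy} applies to all steps $s<t$. Each of these steps raises $\|\ba\|^2$ by at most $4\sigma^2\eta\le1/L$. Summing the lemma gives $\eta\sum_{s<t}f_s^2\le2+4\sigma^2\eta T$. Since $r_s^2\le2f_s^2+8\sigma^2$,
\begin{equation}\label{eq:S}
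\sum_{s<t}\|\bg_s\|^2\le R^2(4\eta+16\sigma^2\eta^2T)=O\bigl(R^2\delta\sqrt{\log m}\bigr)\le1 .
\end{equation}
The trace of the identity in \eqref{eq:balance} now gives $\|\bW_t\|^2\le2m+(A+1)+A\le3m$.

Suppose that $\|\ba_t\|^2>A$. Then $t>L$, and $\|\ba_s\|^2>A-1$ for $t-L\le s<t$. By Lemma~\ref{lem:imbalance}, $\|\btheta_s\|\ge8\sigma/\kappa$ at these steps, so at least a quarter of them have $f_s^2\ge16\sigma^2$. Summing Lemma~\ref{lem:energy} over the $L$ steps gives $\|\ba_t\|^2\le\|\ba_{t-L}\|^2\le A$, a contradiction.
\end{proof}

\subsection{Step 3: Counting oscillations}

Fix a neuron $i$ with $\rho:=\|\bw_i(0)\|\ge\rho_0$, and write
\[
\bu_t=\bw_i(t),\qquad\alpha_t=a_i(t),\qquad q_t=\ip{\bu_t}{\bg_t}^2,\qquad Q_t=\sum_{j<t}q_j .
\]
Summing the $(i,i)$ entry of the identity in \eqref{eq:balance} gives, for $s\le t$,
\begin{equation}\label{eq:neuron}
Q_t-Q_s=\|\bu_s\|^2-\|\bu_t\|^2+\alpha_t^2-\alpha_s^2+\sum_{j=s}^{t-1}\alpha_j^2\|\bg_j\|^2 .
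\end{equation}

\begin{lemma}\label{lem:count}
Let $T\ge m$. Except with probability $e^{-\Omega(m)}$, the following holds: if $\|\bu_t\|\ge0.9\rho$ for all $t\le T$, then $Q_t\ge7\rho\delta$ for all $t\ge T/2$.
\end{lemma}

\begin{proof}
By C4, $|\ip{\bu_t}{\bx_t}|\ge\kappa\|\bu_t\|/2$ with conditional probability at least $1/2$. Given $\bx_t$, at least one of the two values of $\epsilon_t$ makes $|r_t|\ge\sigma$. By F1 with $p=1/4$, except with probability $e^{-\Omega(m)}$, both events occur at $T_1/10$ or more of the steps $t<T/2$. These steps contribute at least
\[
\frac{T_1}{10}\,(0.45\,\eta\sigma\kappa\rho)^2\ge7\kappa^2\rho^2\delta\sqrt{\log m}\ge7\rho\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} when $3\eta mR^2\le1$]
Here $T\ge m$. Work on the events of Lemma~\ref{lem:bounded} and, for all neurons above the threshold, Lemma~\ref{lem:count}. By \eqref{eq:spread}, $\alpha_t^2\le A\mu$ for all $t\le T$, so \eqref{eq:neuron} gives
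\[
\|\bu_T\|^2\le\|\bu_s\|^2-(Q_T-Q_s)+2A\mu\qquad(0\le s\le T).
\]
Note that $\mu=o(\rho\delta)$ and $\delta=o(\rho)$. If $\|\bu_T\|\ge\rho-\delta$, the display shows that $\|\bu_s\|\ge0.9\rho$ for all $s\le T$. Then $Q_T\ge7\rho\delta$, and $s=0$ gives $\|\bu_T\|^2\le\rho^2-6\rho\delta<(\rho-\delta)^2$, a contradiction.
\end{proof}

\section{The Unstable Range: Large Updates Force Escape}\label{app:unstable}

Let $3\eta mR^2>1$. We keep the notation of Step~3, with $\rho_0\le\rho\le4\sqrt{\log m}$. By a union bound, it suffices to show that neuron $i$ fails to escape with probability $O(m^{-2})$. Here $\lesssim$ hides a factor $(\log m)^{O(1)}$, and $\gamma=10^{-5}$.

\subsection{Step 1: Typical steps and kicks}

Let $h_t=\eta(\sigma+\|\btheta_t\|)$, so that $\|\bg_t\|\le2R^2h_t$. By \eqref{eq:update},
\begin{equation}\label{eq:theta}
\btheta_{t+1}=\btheta_t-\bW_t^\top\bW_t\bg_t-\|\ba_t\|^2\bg_t+\ip{\btheta_t}{\bg_t}\bg_t .
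\end{equation}
Given a constant $\beta\in(0,1/25]$, call step $t$ \emph{typical} if $q_t\ge m^{-2\beta}\|\bu_t\|^2h_t^2$. Call it a \emph{kick} if $q_t>\delta\log^2m$.

\begin{lemma}\label{lem:kick}
(i) Given the past, a step is atypical with probability at most $2m^{-\beta/3}$.
(ii) If the neuron does not escape by time $T_1$, there are no two kicks $s<t<T$ with $t-s\le\sqrt m$.
\end{lemma}

\begin{proof}
(i) Let $z=m^{-\beta/3}$. By C4, except with probability $2z$, we have $|\ip{\bu_t}{\bx_t}|\ge\kappa z\|\bu_t\|$ and $|r_t|\ge\kappa z\|\btheta_t-\btheta^\star\|$. Since $\sigma\le|r_t|+R\|\btheta_t-\btheta^\star\|$ and $\|\btheta^\star\|\le\sigma$, the second bound gives $\eta|r_t|\gtrsim zh_t$. Hence $q_t\gtrsim m^{-4\beta/3}\|\bu_t\|^2h_t^2$, and the step is typical.

(ii) For $j<T$ we have $|\alpha_j|\|\bg_j\|=\|\bu_{j+1}-\bu_j\|\le2\delta$. Thus $\alpha_t^2q_t\le4\delta^2(\rho+\delta)^2$, while \eqref{eq:neuron} gives $q_s\le4\rho\delta+\alpha_t^2+4\delta$. If $\alpha_t^2\ge\delta$, then $t$ is not a kick. Otherwise $s$ is not a kick.
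\end{proof}

\subsection[Step 2: Strong instability]{Step 2: The case $\eta m\ge m^\gamma$}

Take $\beta=\gamma/4$, and suppose that the neuron does not escape. At a typical step that is not a kick, $h_t\lesssim m^{\beta-1/4}$, so $h_t<1$ and $\|\bg_t\|\le1$. By \eqref{eq:spread} and the inner product of \eqref{eq:theta} with $\eta\bg_t$,
\[
m^{2\beta}h_t^2\lesssim\eta q_t/\mu\le\eta\|\bW_t\bg_t\|^2\le(2h_t+h_{t+1})\cdot2R^2h_t .
\]
Therefore $h_{t+1}\ge m^\beta h_t$. Since $h_t\ge\eta\sigma\ge1/m$ at all times, at most $1/\beta$ such steps occur in a row.

A block of $N=2/\beta+2$ steps contains at most one kick, so it must contain an atypical step. Set $T_*=6N/\beta$. By Lemma~\ref{lem:kick}(i), the probability that each of the first $6/\beta$ blocks contains an atypical step is at most $(2Nm^{-\beta/3})^{6/\beta}=O(m^{-2})$.

\subsection[Step 3: Mild instability]{Step 3: The case $1/(3R^2)<\eta m<m^\gamma$}

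Now $m^{1.49}\le T\le m^2$, $\eta T\lesssim\sqrt m$ and $\mu\lesssim\eta$. Take $\beta=1/25$. Except with probability $T(2m^{-1/75})^{300}=O(m^{-2})$, any $300$ consecutive steps before $T$ include a typical one. Work on this event and that of Lemma~\ref{lem:count}, and suppose that the neuron does not escape.

\emph{We first show by induction that $h_t\le m^{-1/6}$ for $t\le T$.} Assume this for all $s<t$. For such $s$ we have $\|\bg_s\|\le1$, so Lemma~\ref{lem:imbalance} gives $\eta R^2\|\ba_s\|^2=O(R^2h_s)\le1$. Lemma~\ref{lem:energy} then gives $\|\bW_s\|^2\le2m+4\sigma^2\eta T\le3m$. By \eqref{eq:theta}, $h_{s+1}\lesssim m^\gamma h_s$, and hence $h_t\le m^{0.007}h_s$ whenever $0\le t-s\le600$.

If $t\le600$, this gives $h_t\le m^{-0.49}$, because $h_0\le\eta(\sigma+2\sqrt m)$. If $t>600$, the preceding $600$ steps include two typical steps $s$, and each satisfies
\begin{equation}\label{eq:charge}
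h_t^2\le m^{0.1}q_s .
\end{equation}
One of the two is not a kick, so $h_t^2\le m^{-0.4}\log^2m$. This completes the induction.

\emph{We now derive a contradiction.} By \eqref{eq:spread} and Lemma~\ref{lem:imbalance}, $\alpha_t^2\lesssim h_t\le m^{-1/6}$ for $t\le T$. Let $T/2\le t\le T$, so that $Q_t\ge7\rho\delta$. Each $s$ is used in \eqref{eq:charge} for at most $600$ later times, so
\begin{equation}\label{eq:sumh}
\sum_{j<t}h_j^2\le601m^{-0.98}+600m^{0.1}Q_t\lesssim m^{0.1}Q_t .
\end{equation}
Since $0.1<1/6$, it follows that $\sum_{j<t}\alpha_j^2\|\bg_j\|^2\le Q_t/2$. Then \eqref{eq:neuron} with $s=0$ gives $Q_t/2\le2\rho\delta+\alpha_t^2$. This has two consequences. First, $Q_T\le1$. Second, $h_t\gtrsim\alpha_t^2\ge\rho\delta$ throughout $T/2\le t\le T$. Inserting both into \eqref{eq:sumh} at $t=T$ gives $T/m\lesssim m^{0.1}$, which contradicts $T\ge m^{1.49}$. This completes the proof of Theorem~\ref{thm:main}.\qed

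\section{Small Neurons: Rarity and Failure to Escape}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The variable $X=d\|\bw_i(0)\|^2$ is $\chi^2_d$, so $\E e^{-X/(2\rho_0^2)}=(1+\rho_0^{-2})^{-d/2}$. Markov's inequality gives $\Pr[\|\bw_i(0)\|<\rho_0]\le(e\rho_0^2)^{d/2}=o(1)$. The first claim follows from F1 with $z=m^{-1/4}$. If $d\ge5\log m/\log\log m$, this probability is at most $m^{-5/2+o(1)}$, and a union bound gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Constants may now depend on $d$ and $R$. Let $\ell=\sqrt{\log m}$, and let $\tau$ be the first time at which $\|\ba_t\|^2>A$, capped at $T$. By Lemma~\ref{lem:bounded}, $\tau=T$ with probability $1-O(1/m)$. The second paragraph of its proof is deterministic. It shows that for all $t\le\tau$,
\[
\|\ba_t\|^2\le A+1,\qquad\|\bW_t\|^2\le3m,\qquad S:=\sum_{j<\tau}\|\bg_j\|^2=O(\ell\delta).
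\]
We will prove that $\E\max_{t\le\tau}\|\bW_t-\bW_0\|=O(\ell)$.

\emph{Consequences of the imbalance identity.} Summing \eqref{eq:balance} gives, for $s\le t\le\tau$,
\begin{equation}\label{eq:gram}
\bW_s\bW_s^\top=\bW_t\bW_t^\top+\sum_{j=s}^{t-1}\bW_j\bg_j\bg_j^\top\bW_j^\top+O(1),
\end{equation}
where $O(1)$ is a matrix of bounded norm. Take $s=0$. The sum has norm $O(mS)=o(m)$, so by Weyl's inequality all $d$ singular values of $\bW_t$ are $\Theta(\sqrt m)$. The sum is also positive semidefinite, so $\|\bW_t^\top\bv\|=O(1)$ for every unit $\bv$ with $\bW_0^\top\bv=\boldsymbol0$. Splitting along the column space of $\bW_0$ and its complement gives
\begin{equation}\label{eq:split}
\|\bW_t-\bW_0\|\le O(1)+O(\delta)\,\|\bW_0^\top(\bW_0-\bW_t)\| .
\end{equation}
Next apply \eqref{eq:gram} to $\ba_t$, and let $M=\max_{s\le t}\|\bW_s^\top\ba_t\|$. We obtain $M=O(\|\btheta_t\|+SM+\delta)$. Since $S=o(1)$,
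\begin{equation}\label{eq:cross}
\|\bW_0^\top\ba_t\|\le M=O(\|\btheta_t\|+\delta).
\end{equation}

\emph{The displacement.} Let $\E_j$ denote expectation given the past before step $j$. Telescoping $\|\ba_{j+1}\|^2=\|\ba_j\|^2-2\eta r_jf_j+\|\bW_j\bg_j\|^2$ gives $2\eta\sum_{j<\tau}r_jf_j\le2+3mS$. Since $\btheta^\star=\boldsymbol0$, C4 gives $\E_j[r_jf_j]=\E_jf_j^2\ge\kappa^2\|\btheta_j\|^2/8$. Hence
\[
\eta\,\E\sum_{j<\tau}\|\btheta_j\|^2=O(\ell\sqrt m).
\]
Now $\bW_0^\top(\bW_0-\bW_t)=\sum_{j<t}\bW_0^\top\ba_j\bg_j^\top$. Split each $\bg_j$ into $\E_j\bg_j$ and a martingale difference. The martingale part, stopped at $\tau$, has second moment $O(m\,\E S)=O(m)$. By Doob's inequality its expected maximal norm is $O(\sqrt m)$. For the other part, use $\|\E_j\bg_j\|\le\eta R^2\|\btheta_j\|$ and \eqref{eq:cross}. Its expected maximal norm is at most
\[
O(\eta)\,\E\sum_{j<\tau}\bigl(\|\btheta_j\|^2+1/m\bigr)=O(\ell\sqrt m+\eta T/m)=O(\ell\sqrt m),
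\]
where the last step uses $\eta\ge c_0^2/m^2$. By \eqref{eq:split}, $\E\max_{t\le\tau}\|\bW_t-\bW_0\|=O(\ell)$.

\emph{A lazy neuron.} By Markov's inequality there is a constant $C$ such that, with probability at least $3/4-o(1)$ over initialization and training, the conclusions of Lemma~\ref{lem:init} hold and $\|\bW_t-\bW_0\|\le0.9C\ell$ for all $t\le T$. On this event $\bW_t-\bW_0=\bG\bN_t$ with $\|\bN_t\|\le C\ell\delta$. So a neuron whose row of $\bG$ has norm at most $1/(C\ell)$ does not escape.

Let $c=1/(2C\sqrt d)$. The rows of $\bG$ are independent standard Gaussian vectors in $\R^{d+1}$. Each satisfies both this norm bound and $\|\bw_i(0)\|\ge c/\ell$ with probability $\Omega(\ell^{-d-1})$. Since $m\ell^{-d-1}\to\infty$, such a row exists with probability $1-o(1)$. Both events therefore hold with probability at least $1/2$ for large $m$.
\end{proof}

\end{document}
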